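# HOW MUCH CONNECTEDNESS DOES GLOBAL WELL-POSEDNESS IN SET-OPTIMIZATION REQUIRE?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crespi, Kuroiwa and Rocca proved that, under continuity and boundedness assumptions, a set-optimization problem with convex level sets is globally well-posed. We keep their other assumptions and determine how far convexity can be relaxed to a topological condition on the level sets defined by at most $k$ points. Suppose the image space has dimension at least three. For connected level sets, the least sufficient $k$ is $1$ for one variable and $5$ for two variables, and no finite $k$ suffices for three or more. For star-shaped or contractible level sets, it is the number of variables. The remaining image dimensions are also settled, and all lower bounds hold for every pointed closed convex ordering cone with nonempty interior.

*Mathematics Subject Classification*: 90C29, 90C31, 49K40, 52A35.

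*Key words and phrases*: Set-optimization, Global well-posedness, Connected level sets, Helly-type theorems.

## 1. INTRODUCTION

Generalized convexity is a standard source of well-posedness. In vector optimization this is known for cone-quasiconvex functions [6], and Miglierina and Molho [15] obtained well-posedness results for the larger class of $K$-quasiconnected functions.

For set-valued maps, Crespi, Kuroiwa and Rocca [4] used the embedding of Kuroiwa and Nuriya [13] to derive global well-posedness from convexity of the level sets
$$\{x\in X : A\subseteq F(x)+B+K\},$$
together with continuity, bounded level sets and a nonempty bounded solution set. They asked whether it is enough to test singletons $A$, with $B=\{0\}$. Other kinds of convex level sets are compared in [5], and characterizations and further sufficient conditions for well-posedness are given in [3, 17].

The question in [4] has an easy positive answer, because intersections of convex sets are convex (Remark 1). Connectedness is not preserved by intersections, so for connected level sets the number of points in $A$ matters. One point still suffices for single-valued maps. We show that set-valued maps behave very differently.

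Let $X\subseteq\mathbb R^n$, let $F$ have compact convex values in $\mathbb R^m$ with $m\ge3$, and keep the other assumptions of [4]. We prove the following.

- For $n=2$, connectedness of the level sets with $|A|\le5$ implies well-posedness, and connectedness for $|A|\le4$ does not.
- For $n\ge3$ and every $k$, connectedness for $|A|\le k$ does not imply well-posedness.
- Contractibility for $|A|\le n$ implies well-posedness, and even star-shapedness for $|A|\le n-1$ does not.

The positive results only use $B=\{0\}$, whereas the counterexamples satisfy the stated condition for every compact convex $B$. For $m\le2$ the thresholds are at most two, and we compute them as well.

Testing the lower set relation at finitely many points also underlies the vectorization scheme of [8]. Our upper bounds come from topological Helly theory [7, 11]. The planar case needs a Helly-type statement (Proposition 1) that we have not found in the literature. The related results in [1, 16] exclude sets with holes, and those in [9] restrict the intersections of all proper subfamilies. Our lower bounds come from a construction that stores any finite number of scalar objectives in one set-valued map, so that each test point sees only one of them and a common auxiliary function.

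Section 2 fixes the notation. Section 3 introduces the conditions on level sets and the topological tools. Section 4 proves the sufficient conditions. Section 5 contains the counterexamples and the main result, Theorem 4. Section 6 collects some final comments.

## 2. SETTING

Throughout, $K\subseteq\mathbb R^m$ is a pointed closed convex cone, $p\in\operatorname{int}K$ is fixed, and $X\subseteq\mathbb R^n$ is nonempty, closed and convex. The map $F:X\to2^{\mathbb R^m}$ has nonempty compact convex values. We write $P(F,K)$ for the problem of minimizing $F$ with respect to the lower set relation. The following notions are those of [4].

**Definition 1.** A point $x\in X$ is a *weak minimizer* if no $z\in X$ satisfies $F(x)\subseteq F(z)+\operatorname{int}K$. These points form the set $\operatorname{WEff}(F,X)$. A sequence $\{x^j\}\subseteq X$ is *minimizing* if, for some $\varepsilon_j\downarrow0$,
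$$F(x^j)\not\subseteq F(z)+\operatorname{int}K+\varepsilon_jp,\qquad\forall z\in X.$$
Problem $P(F,K)$ is *globally well-posed* if every minimizing sequence has a subsequence whose distance from $\operatorname{WEff}(F,X)$ tends to $0$.

Let $K^+$ be the positive polar cone of $K$ and put
$$W:=\{w\in K^+:\langle w,p\rangle=1\}.$$
This is a compact convex set of dimension $m-1$. Every affine function on $W$ has the form $\langle\cdot,q\rangle$ for a unique $q\in\mathbb R^m$.

For a nonempty compact set $A$ and $w\in W$, put
$$\sigma_A(w):=\min_{a\in A}\langle w,a\rangle,\qquad g(w,x):=\sigma_{F(x)}(w).$$
These functions are concave and continuous in $w$. If $C$ is nonempty, compact and convex, separation gives
$$
\begin{aligned}
A\subseteq C+K&\iff\sigma_C\le\sigma_A\ \text{ on }W,\\
A\subseteq C+\operatorname{int}K&\iff\sigma_C<\sigma_A\ \text{ on }W.
\end{aligned}\tag{1}
$$
We use the gap function
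$$\gamma(x):=\sup_{z\in X}\ \min_{w\in W}\big(g(w,x)-g(w,z)\big)\ge0.$$
By (1), $\operatorname{WEff}(F,X)=\{\gamma=0\}$, and $\{x^j\}$ is minimizing exactly when $\gamma(x^j)\le\varepsilon_j$ for some $\varepsilon_j\downarrow0$.

For nonempty compact sets $A,B\subseteq\mathbb R^m$ with $B$ convex, write
$$L(A,B):=\{x\in X:A\subseteq F(x)+B+K\},\qquad L(A):=L(A,\{0\}).$$
Replacing $A$ by its convex hull does not change these sets, so they are the level sets of [4]. Clearly
$$L(A,B)=\bigcap_{y\in A}L(\{y\},B).\tag{2}$$

Our standing assumptions are the following.

- **(S1)** $F+K$ is Hausdorff continuous.
- **(S2)** Every level set $L(A,B)$ is bounded.
- **(S3)** $\operatorname{WEff}(F,X)$ is nonempty and bounded.

The result whose limits we study is [4, Theorem 2].

**Theorem 1.** *If (S1)–(S3) hold and every $L(A,B)$ is convex, then $P(F,K)$ is globally well-posed.*

Under (S1), $g(w,x)$ is continuous in $x$, uniformly in $w\in W$. Hence $g$ is jointly continuous, and $\gamma$ is lower semicontinuous, being a supremum of continuous functions.

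**Lemma 1.** *Under (S1) and (S2), every nonempty $L(A)$ is compact and contains a weak minimizer.*

*Proof.* The function $\varphi(x)=\max_{w\in W}(g(w,x)-\sigma_A(w))$ is continuous, and $L(A)=\{\varphi\le0\}$. So $L(A)$ is compact and contains a global minimizer $x$ of $\varphi$. If $g(\cdot,z)<g(\cdot,x)$ on $W$, then $\varphi(z)<\varphi(x)$, which is impossible. ■

## 3. CONNECTED LEVEL SETS

**Definition 2.** Let $k\ge0$. The map $F$ has *connected level sets up to order $k$* if every nonempty $L(A)$ with $1\le|A|\le k$ is connected. It has them *in the embedding sense* if every nonempty $L(A,B)$ with $1\le|A|\le k$ is connected. The same terminology is used with *contractible* or *star-shaped* in place of connected.

Order $0$ imposes nothing. If we put "convex" in Definition 2, then by (2) all orders $k\ge1$ are equivalent. The two variants then become $K$-quasiconvexity and $K$-quasiconvexity in the embedding sense, as defined in [4].

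We use reduced singular homology for open sets and reduced Čech cohomology for compact sets, with integer coefficients [18]. The empty set has the group $\mathbb Z$ in degree $-1$. A set is *acyclic* if all its reduced groups vanish, so an acyclic set is nonempty and connected. The next lemma is the classical step in proofs of Helly's topological theorem (compare [7, 11]).

**Lemma 2.** *Let $D_1,\dots,D_r$ be open subsets of the sphere $S^2$ such that every nonempty proper subfamily has acyclic intersection. Then, for every integer $q$,*
$$\tilde H_q(D_1\cap\dots\cap D_r)\cong\tilde H_{q+r-1}(D_1\cup\dots\cup D_r).$$
*The same holds in Čech cohomology for compact subsets of $\mathbb R^n$.*

*Proof.* The case $r=1$ is trivial. For $r\ge2$, the set $U=D_1\cup\dots\cup D_{r-1}$ is acyclic by induction, and $D_r$ is acyclic by assumption. The Mayer–Vietoris sequence gives
$$\tilde H_{q+r-1}(U\cup D_r)\cong\tilde H_{q+r-2}(U\cap D_r).$$
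Now apply the induction hypothesis to the sets $D_i\cap D_r$, $i<r$. The cohomological proof is identical. ■

A simplicial complex is *flag* if any pairwise adjacent vertices span a simplex. We need the following special case of the contractibility of systolic complexes; see [12, Theorem 4.1] or [2, Theorems A and B].

**Theorem 2.** *A finite, simply connected flag complex whose graph has no induced cycle of length $4$ or $5$ is contractible.*

**Proposition 1.** *Let $L_1,\dots,L_N\subseteq\mathbb R^2$ be compact. If any five or fewer of them have a nonempty connected intersection, then $L_1\cap\dots\cap L_N\ne\emptyset$.*

*Proof.* Suppose not. Then the open sets $U_i=S^2\setminus L_i$ cover $S^2=\mathbb R^2\cup\{\infty\}$. A union of at most five of them is a proper subset of $S^2$. Its complement is connected, so by Alexander duality it has $H_1=0$.

*Step 1: passing to components.* Let $|I|\le5$ and, for $i\in I$, let $V_i$ be a union of components of $U_i$. We claim that $H_1(\bigcup_{i\in I}V_i)=0$.

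We use induction on $|I|+|\{i\in I:V_i\ne U_i\}|$. If $V_i=U_i$ for all $i\in I$, the claim has just been observed. Otherwise choose $j\in I$ with $V_j\ne U_j$, and put $Y=\bigcup_{i\in I\setminus\{j\}}V_i$. The open sets $Y\cup V_j$ and $Y\cup(U_j\setminus V_j)$ have intersection $Y$ and union $Y\cup U_j$. So there is an exact sequence
$$H_1(Y)\longrightarrow H_1(Y\cup V_j)\oplus H_1\big(Y\cup(U_j\setminus V_j)\big)\longrightarrow H_1(Y\cup U_j).$$
Both outer groups vanish by induction, which proves the claim.

Choose a finite cover $\mathcal D$ of $S^2$ by components of the sets $U_i$. Proper open subsets of $S^2$ have no homology in degrees $\ge2$. Therefore
$$\text{every connected union of at most five members of }\mathcal D\text{ is acyclic.}\tag{3}$$

*Step 2: intersections.* We show by induction on $r$ that any $r$ pairwise intersecting members of $\mathcal D$ have acyclic intersection. By the induction hypothesis, Lemma 2 applies to them. If $r\le5$, their union is connected, and (3) gives the conclusion. If $r>5$, then $q+r-1>2$ for all $q\ge-1$, and open subsets of $S^2$ have no homology in these degrees.

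*Step 3: the nerve.* By Step 2, the nerve of $\mathcal D$ is flag. Moreover, every nonempty intersection of members of $\mathcal D$ is an acyclic open subset of $S^2$, hence homeomorphic to a disc. By the nerve theorem [10, Corollary 4G.3], the nerve of each subfamily is homotopy equivalent to its union.

An induced cycle of length $4$ or $5$ would thus give a union homotopy equivalent to a circle, contrary to (3). The whole nerve is homotopy equivalent to $S^2$, so it is simply connected and not contractible. This contradicts Theorem 2. ■

## 4. GLOBAL WELL-POSEDNESS AND CONNECTEDNESS

**Lemma 3.** *Assume (S1)–(S3).*

*(i) There are $R,\eta>0$ such that $L(A-\eta p)\ne\emptyset$ whenever $L(A)$ is connected and contains a point of norm at least $R$.*

*(ii) If $\gamma$ has a positive lower bound outside a bounded set, then $P(F,K)$ is globally well-posed.*

*Proof.* (i) Choose $R$ larger than the norms of all weak minimizers, and put $\Sigma=\{x\in X:\|x\|=R\}$. The function $\gamma$ is lower semicontinuous and positive on this compact set, so $\gamma>\eta$ on $\Sigma$ for some $\eta>0$.

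A level set $L(A)$ as in the statement contains a weak minimizer, by Lemma 1. Being connected, it contains a point $x'\in\Sigma$. Hence some $z\in X$ satisfies
$$g(\cdot,z)<g(\cdot,x')-\eta\le\sigma_A-\eta,$$
and so $z\in L(A-\eta p)$.

(ii) Every minimizing sequence is bounded. Its cluster points are zeros of $\gamma$, by lower semicontinuity. ■

**Theorem 3.** *Assume (S1)–(S3). Then $P(F,K)$ is globally well-posed in each of the following cases:*

*(i) $F$ has contractible level sets up to order $n$;*

*(ii) $n=2$ and $F$ has connected level sets up to order $5$;*

*(iii) $m=2$ and $F$ has connected level sets up to order $2$;*

*(iv) $m=1$.*

*Proof.* Take $R$ and $\eta$ from Lemma 3(i). We verify the condition in Lemma 3(ii).

For (i) and (ii), fix $x\in X$ with $\|x\|\ge R$. It is enough to prove that
$$L(A-\eta p)\ne\emptyset\quad\text{for every nonempty finite }A\subseteq F(x).\tag{4}$$
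Indeed, by (2) and compactness, there is then a point $z\in L(F(x)-\eta p)$, and so $\gamma(x)\ge\eta$. Note that $x\in L(A)$ for all these sets $A$.

(i) We show by induction on $r=|A|$ that $L(A)$ is acyclic. For $r\le n$ this holds by assumption. For $r>n$, apply Lemma 2 to the sets $L(\{y\})$, $y\in A$. Compact subsets of $\mathbb R^n$ have no Čech cohomology in degrees $\ge n$, and $q+r-1\ge n$ for $q\ge0$. So the nonempty set $L(A)$ is acyclic, hence connected. Lemma 3(i) gives (4).

(ii) If $|A|\le5$, then $L(A-\eta p)$ is nonempty by Lemma 3(i) and connected by assumption. Proposition 1, applied to finitely many of the sets $L(\{y-\eta p\})$ with $y\in F(x)$, gives (4).

(iii) Identify the segment $W$ affinely with $[0,1]$. The set $\operatorname{WEff}(F,X)$ is compact. So there are $M>0$ and $\delta\in(0,1/2)$ such that every weak minimizer $z$ satisfies
$$|g(\cdot,z)|\le M,\qquad |g(s,z)-g(s',z)|\le\eta/2\quad\text{for }|s-s'|\le\delta.$$
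Lemma 1 with $A=F(x)$ shows that $g(\cdot,x)\ge-M$ for all $x\in X$. Assumption (S2) for the sets $L(\{tp\})$ shows that $\max_sg(s,x)\to+\infty$ as $\|x\|\to\infty$.

A nonnegative concave function on $[0,1]$ is at least $\delta$ times its maximum throughout $[\delta,1-\delta]$. Applying this to $g(\cdot,x)+M$ gives
$$g(\cdot,x)\ge M+\eta\quad\text{on }[\delta,1-\delta]$$
whenever $\|x\|$ is large enough.

Fix such an $x$ with $\|x\|\ge R$. Choose $A\subseteq F(x)$ with $|A|\le2$ and $\sigma_A(s)=g(s,x)$ for $s=0,1$. By Lemmas 3(i) and 1, there is a weak minimizer $z$ with $g(s,z)\le g(s,x)-\eta$ for $s=0,1$. For $s\in[0,\delta]$, concavity gives
$$g(s,x)\ge\min\{g(0,x),g(\delta,x)\}\ge g(0,z)+\eta\ge g(s,z)+\eta/2.$$
The interval $[1-\delta,1]$ is symmetric, and on $[\delta,1-\delta]$ we have $g(s,x)\ge g(s,z)+\eta$. Thus $\gamma(x)\ge\eta/2$.

(iv) Here $W$ is a single point $w$. By (S2), $g(w,x)\to+\infty$ as $\|x\|\to\infty$, and so $\gamma(x)\to+\infty$. ■

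**Remark 1.** If $F$ is $K$-quasiconvex, every $L(A)$ is convex by (2). So case (i) contains Theorem 1 and answers the question at the end of [4].

If $F$ is single-valued, Lemma 3 applies directly to $A=F(x)$. Under (S1)–(S3), connected level sets up to order $1$ then suffice in all dimensions.

## 5. ILL-POSED PROBLEMS AND THE EXACT THRESHOLDS

All our examples are built from scalar functions of the following kind.

**Definition 3.** Let $N\ge2$. Continuous functions $h_0,h_1,\dots,h_N:X\to[0,1)$ form an *escaping system* if:

(a) $\{h_0\le t\}$ is bounded for every $t<1$;

(b) for every $x$ outside some bounded set there is $z\in X$ with $h_i(z)<h_i(x)$ for $i=0,\dots,N$;

(c) for $\bar h:=\max_{1\le i\le N}h_i$ there are points $x^j\in X$ with $\|x^j\|\to\infty$ and $\bar h(x^j)\to\inf_X\bar h$.

Given $I\subseteq\{1,\dots,N\}$, a set $L\subseteq X$ is *$I$-lower* if, together with any point $x$, it contains every $x'\in X$ such that $h_i(x')\le h_i(x)$ for all $i\in I\cup\{0\}$.

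**Proposition 2.** *Let $h_0,\dots,h_N$ be an escaping system, and let $m\ge3$ or $m=N=2$. For every cone $K\subseteq\mathbb R^m$ as in Section 2, there is a Hausdorff continuous map $F$ with nonempty compact convex values such that:*

*(i) (S1)–(S3) hold;*

*(ii) the sequence in (c) is minimizing, so $P(F,K)$ is not globally well-posed;*

*(iii) for every nonempty finite $A$ and every nonempty compact convex $B$, the set $L(A,B)$ is $I$-lower for some $I$ with $|I|\le|A|$.*

*Proof.* Choose an affine function $s$ mapping $W$ onto $[4,4N]$. For integers $j\in[4,4N]$ put
$$Q(j)=j^2,\qquad \psi(j,x)=\begin{cases}h_i(x)&\text{if }j=4i,\\ h_0(x)&\text{if }j\text{ is not a multiple of }4.\end{cases}$$
Extend $Q$ and $\psi(\cdot,x)$ affinely between consecutive integers.

The second differences of $Q$ equal $2$, and those of $\psi(\cdot,x)$ are at most $2$. So $\psi(\cdot,x)-Q$ is concave and equals the minimum of its affine pieces. Composed with $s$, each piece has the form $\langle\cdot,q\rangle$ on $W$, where $q$ depends continuously on $x$. Let $C(x)$ be the convex hull of these finitely many vectors.

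Let $\rho(w)$ be the distance from $w\in W$ to the relative boundary of $W$. It is the least distance from $w$ to a supporting hyperplane of $W$ in its affine hull. Hence $\rho=\sigma_E$ on $W$, where $E$ is the compact convex set
$$E=\operatorname{conv}\Big\{\big(\max_{w'\in W}\langle w',u\rangle\big)p-u:\ \|u\|=1,\ \langle u,p\rangle=0\Big\}.$$
Put $c(x)=1/(1-h_0(x))$ and
$$F(x):=C(x)+c(x)E.$$
This map is Hausdorff continuous, and
$$g(w,x)=\psi(s(w),x)-Q(s(w))+c(x)\rho(w).\tag{5}$$

(i) Assumption (S1) is clear. Fix $w$ with $\rho(w)>0$. On $L(A,B)$ we have $g(w,x)\le\sigma_A(w)-\sigma_B(w)$, so $c$ is bounded there by (5). Now (a) gives (S2).

If $x$ and $z$ are as in (b), then $g(\cdot,z)<g(\cdot,x)$ by (5). So $\operatorname{WEff}(F,X)$ is bounded. It is nonempty by Lemma 1.

(ii) For each $i\ge1$ there is $w_i\in W$ with $\rho(w_i)=0$ and $s(w_i)=4i$. If $m\ge3$, this holds because the relative boundary of $W$ is connected and $s$ attains both of its extreme values there. If $m=N=2$, take the endpoints of $W$.

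Given $z\in X$, choose $i\ge1$ with $h_i(z)=\bar h(z)$. Then
$$g(w_i,x)-g(w_i,z)=h_i(x)-h_i(z)\le\bar h(x)-\inf_X\bar h.$$
Hence $\gamma\le\bar h-\inf_X\bar h$, and $\{x^j\}$ is minimizing. Its distance from the bounded set $\operatorname{WEff}(F,X)$ tends to infinity.

(iii) By (2), it suffices to treat $L=L(\{y\},B)$. Put
$$\theta(w,x)=\langle w,y\rangle-\sigma_B(w)-c(x)\rho(w)+Q(s(w)).$$
By (1) and (5),
$$x\in L\iff\psi(s(w),x)\le\theta(w,x)\quad\forall w\in W.\tag{6}$$
We claim that the set
$$T=\{s(w):w\in W,\ \theta(w,x)<1\text{ for some }x\in L\}$$
meets at most one of the intervals $J_i=(4i-1,4i+1)$, $i=1,\dots,N$.

Suppose that $s(w')\in J_i$ and $s(w'')\in J_{i'}$ with $i<i'$, where $\theta(w',x')<1$ and $\theta(w'',x'')<1$ for some $x',x''\in L$. Let $x$ be whichever of $x',x''$ has the larger value of $c$. Then $\theta(w',x)<1$ and $\theta(w'',x)<1$.

Put $j=4i+2$, so that $s(w')<j-1$ and $s(w'')>j+1$. The function $D(t)=Q(t)-2jt+j^2$ satisfies $D(t)\ge(t-j)^2$ and $D(j)=0$. Since $\sigma_B$ and $\rho$ are concave, the function
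$$w\longmapsto\theta(w,x)-D(s(w))$$
is convex. It is negative at $w'$ and at $w''$. Hence it is negative at the point $w\in[w',w'']$ with $s(w)=j$. There $\theta(w,x)<0$, which contradicts (6) because $\psi\ge0$. The claim is proved.

Choose $i$ such that $T$ meets no $J_{i'}$ with $i'\ne i$. For each $t\in T$, the function $\psi(t,\cdot)$ is then a convex combination of $h_0$ and $h_i$.

Let $x\in L$, $h_0(x')\le h_0(x)$ and $h_i(x')\le h_i(x)$. Then $\theta(\cdot,x')\ge\theta(\cdot,x)$. If $\theta(w,x)\ge1$, the inequality in (6) holds at $(w,x')$ because $\psi<1$. Otherwise $s(w)\in T$, and
$$\psi(s(w),x')\le\psi(s(w),x)\le\theta(w,x)\le\theta(w,x').$$
Thus $x'\in L$, and $L$ is $\{i\}$-lower. ■

**Example 1 (star-shaped level sets up to order $n-1$).** Let $\Delta\subseteq\mathbb R^{n-1}$ be a simplex with vertices $e_1,\dots,e_n$ and barycentric coordinates $u_1,\dots,u_n$. On $X=\Delta\times[0,\infty)$ put
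$$h_0(u,t)=\frac t{1+t},\qquad h_i(u,t)=\frac12\max\Big\{\frac{t}{n(1+t)},\ u_i\Big(1+\frac t{1+t^2}\Big)\Big\},\quad 1\le i\le n.$$
Here $N=n$, except that for $n=1$ we list $h_1$ twice and take $N=2$.

Condition (a) is clear. For $x=(u,t)$ with $t>0$, condition (b) holds with $z=(u,0)$. Finally, $\bar h\ge1/(2n)$ everywhere, and $\bar h(u,t)\to1/(2n)$ as $t\to\infty$ when $u$ is the barycentre. So this is an escaping system.

Let $n\ge2$ and $|I|\le n-1$, and choose $j\notin I$. Moving from $(u,t)$ towards $(e_j,0)$ replaces $(u_i,t)$ by $(\lambda u_i,\lambda t)$ for every $i\in I$, where $0\le\lambda\le1$. The functions
$$\lambda\mapsto\frac{\lambda t}{1+\lambda t},\qquad\lambda\mapsto\lambda+\frac{\lambda^2t}{1+\lambda^2t^2}$$
are nondecreasing. Hence every nonempty $I$-lower set is star-shaped with respect to $(e_j,0)$.

For $m\ge3$, or for $m=2$ and $n\le2$, Proposition 2 gives an ill-posed problem satisfying (S1)–(S3), with star-shaped level sets up to order $n-1$ in the embedding sense.

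For connected level sets, the construction reduces to a colouring problem.

**Proposition 3.** *Let $1\le k<N$, and let $X$ be homeomorphic to a locally finite regular cell complex. Suppose each vertex $v$ has a colour $\chi(v)\in\{1,\dots,N\}$ and a layer $\ell(v)\in\{0,1,2,\dots\}$. Assume that every layer is finite and nonempty, and that layer $0$ contains all colours. Assume also that, for every set $I$ of at most $k$ colours, the vertices with colour outside $I$, called free, satisfy:*

*(α) for each $r$, the free vertices of layer at most $r$ induce a connected graph;*

*(β) each vertex $v$ is joined to a free vertex of layer at most $\ell(v)$ by an edge path whose other vertices have the colour and layer of $v$.*

*Then $X$ carries an escaping system for which every nonempty $I$-lower set with $|I|\le k$ is path-connected.*

*Proof.* At a vertex $v$ of layer $\ell$, put $h_0(v)=1-2^{-\ell}$ and, for $i\ge1$,
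$$h_i(v)=\begin{cases}(1-2^{-\ell})/2&\text{if }i\ne\chi(v),\\ 1/2&\text{if }i=\chi(v),\ \ell=0,\\ (1+2^{-\ell})/2&\text{if }i=\chi(v),\ \ell\ge1.\end{cases}$$
At the barycentre of a cell, define each $h_i$ as its maximum over the vertices of that cell. Extend affinely over the simplices of the barycentric subdivision. This gives continuous functions $X\to[0,1)$.

Each $x\in X$ lies in a simplex corresponding to a chain of cells that begins with a vertex $v(x)$ of the original complex. On this simplex all the $h_i$ attain their minimum at $v(x)$. Therefore
$$h_0,\dots,h_N\text{ are nonincreasing along the segment from }x\text{ to }v(x).\tag{7}$$

If $h_0(x)\le t<1$, then $v(x)$ belongs to a finite set depending only on $t$. So $x$ lies in a fixed finite union of closed cells, which proves (a).

Outside a compact set we have $\ell(v(x))\ge1$. Then (b) holds with $z$ a vertex of layer $0$ and colour $\chi(v(x))$.

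By (7), $\bar h\ge1/2$. If $x^j$ is a vertex of layer $j$, then $\bar h(x^j)\to1/2$. These vertices leave every compact subset of the closed set $X$, so (c) holds.

Finally, let $L$ be $I$-lower with $|I|\le k$, let $x\in L$, and put $v=v(x)$. By (7), $x$ is joined to $v$ within $L$. Consider the inequalities
$$h_i\le h_i(v),\qquad i\in I\cup\{0\}.$$
They hold at all vertices with the colour and layer of $v$, and at all free vertices of layer at most $\ell(v)$. By construction they also hold on every edge joining two such vertices, so these edges lie in $L$. By (β) and (α), $x$ is joined within $L$ to every free vertex of layer $0$. Such vertices exist because $k<N$. ■

**Example 2 (four points do not suffice in the plane).** The snub dodecahedron has $60$ vertices and $12$ pairwise disjoint pentagonal faces. Its graph is $5$-regular and vertex-transitive, and it has no four pairwise adjacent vertices. By Mader's theorem [14], a finite connected vertex-transitive graph without four pairwise adjacent vertices has vertex connectivity equal to its degree. So this graph remains connected after deleting any four or fewer vertices.

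Take copies $Z_0,Z_1,\dots$ of the boundary complex. In each, select two pentagons, called lower and upper. Delete the interiors of the selected pentagons, except the lower one of $Z_0$. For every $r$, glue the upper $5$-cycle of $Z_r$ to the lower $5$-cycle of $Z_{r+1}$. The result is a disc followed by a sequence of annuli, so it is homeomorphic to $X=\mathbb R^2$.

Let $\ell(v)$ be the least $r$ with $v\in Z_r$. Colour the vertices of $Z_0$ with $N=60$ distinct colours. Inductively, extend the colouring of the lower $5$-cycle of $Z_{r+1}$ so that $Z_{r+1}$ also uses each colour exactly once.

Let $|I|\le4$. The free vertices of each $Z_r$ induce a connected graph. Consecutive copies share five vertices of different colours, at least one of which is free. This proves (α). A vertex $v$ that is not free has five neighbours in $Z_{\ell(v)}$, and one of them is free. This proves (β).

For $m\ge3$, Propositions 3 and 2 give an ill-posed problem on $\mathbb R^2$ satisfying (S1)–(S3), with connected level sets up to order $4$ in the embedding sense.

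The next example uses the familiar layout of a complete graph in a two-level grid. Complete graphs in $\mathbb R^3$ serve a related purpose in [9, Example 3].

**Example 3 (no number of points suffices in space).** Let $k\ge1$ and $N=k+1$. Divide $X=[1,N]^2\times[0,\infty)$ into unit cubes. Give the vertex $(a,b,t)$ the layer $\lfloor t/2\rfloor$. Give it the colour $a$ if $t$ is even, and the colour $b$ if $t$ is odd.

The vertices of colour $i$ and layer $r$ form the set
$$V_{i,r}=\{(i,b,2r):1\le b\le N\}\cup\{(a,i,2r+1):1\le a\le N\}.$$
It induces a connected graph, since $(i,i,2r)$ and $(i,i,2r+1)$ are adjacent. The edge from $(i,j,2r)$ to $(i,j,2r+1)$ joins $V_{i,r}$ to $V_{j,r}$. The edge from $(i,i,2r+1)$ to $(i,i,2r+2)$ joins $V_{i,r}$ to $V_{i,r+1}$. If $|I|\le k$, some colour is free, so (α) and (β) follow.

For $m\ge3$, Propositions 3 and 2 give an ill-posed problem satisfying (S1)–(S3), with connected level sets up to order $k$ in the embedding sense.

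**Remark 2.** Example 3 can be placed on any unbounded closed convex set $X'$ of dimension at least three, for instance $\mathbb R^3$. Such a set contains an affine copy of $X$. Let $\pi$ be the metric projection onto this copy, and put
$$h_i'(x)=1-e^{-\|x-\pi x\|}\big(1-h_i(\pi x)\big).$$
If $h'_0(x)\le t<1$, then $h_0(\pi x)\le t$ and $e^{-\|x-\pi x\|}\ge1-t$, so (a) holds. For $x\ne\pi x$, all the $h'_i$ decrease strictly along the segment from $x$ to $\pi x$. Hence (b), (c) and the path-connectedness of $I$-lower sets are preserved.

We can now state the main result. Fix $n$, $K$ and one of the three properties in Definition 2. Its *threshold* is the least $k\ge0$ such that, for every $X\subseteq\mathbb R^n$ and every $F$ as in Section 2, assumptions (S1)–(S3) and that property up to order $k$ imply global well-posedness. The threshold is $\infty$ if there is no such $k$.

**Theorem 4.** *For every pointed closed convex cone $K\subseteq\mathbb R^m$ with nonempty interior, the thresholds are as follows.*

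| Dimensions | Connected | Contractible or star-shaped |
|---|:---:|:---:|
| $m=1$ | $0$ | $0$ |
| $m=2$ | $\min\{n,2\}$ | $\min\{n,2\}$ |
| $m\ge3,\ n=1$ | $1$ | $1$ |
| $m\ge3,\ n=2$ | $5$ | $2$ |
| $m\ge3,\ n\ge3$ | $\infty$ | $n$ |

*They are unchanged if the property is required in the embedding sense.*

*Proof.* Star-shaped sets are contractible, contractible sets are connected, and the three properties coincide on the line. So all the upper bounds follow from Theorem 3, which only uses $B=\{0\}$.

For $m=2$, the lower bounds follow from Example 1 with one or two variables. When $n>2$, the two-variable example is placed in a plane of $\mathbb R^n$.

For $m\ge3$, Example 1 gives the lower bounds in the last column and the one for connected level sets when $n=1$. Example 2 gives the lower bound $5$. Example 3, placed in a three-dimensional subspace of $\mathbb R^n$, gives $\infty$.

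All these examples have the required property in the embedding sense. ■

## 6. CONCLUDING REMARKS

Theorem 4 measures how far the convexity assumption of [4] can be relaxed along these three scales. The answer depends only on the two dimensions. Neither the shape of the cone nor the extra sets $B$ supplied by the embedding affect it. The number five in Proposition 1 is also optimal: with four in its place, the proof of Theorem 3(ii) would contradict Example 2.

Assumption (S1) cannot simply be omitted, even for convex functions. On $[0,1]^2$, let $f(s,t)=t$ for $t>0$ and $f(s,0)=s$. This function is convex and has the unique minimizer $(0,0)$, but the sequence $(1,1/j)$ is minimizing. In particular, [4, Corollary 1] needs a semicontinuity assumption.

The functions in Examples 2 and 3 are constant along many edges. We do not know the thresholds when the level sets are connected and, in addition, $F$ is required to decrease strictly along suitable paths.
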